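# Cascade Submodular Maximization: The Optimal Approximation Ratio for Online Quiz Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online retailers use quizzes to learn about new customers. A customer reads the questions in order, and each question may be answered, be skipped, or cause her to leave. We study how to select and order at most $b$ out of $n$ questions so as to maximize the expected value of a monotone submodular function of the answered set. Tang and Yuan introduced this problem, gave a $(1-1/e-\epsilon)/4$ approximation, and showed that no constant ratio above $1-1/e$ is possible unless P = NP. We close this gap with a randomized $(1-1/e-\epsilon)$ approximation that runs in time $2^{O(\epsilon^{-2}\log(1/\epsilon))}n+\mathrm{poly}(n)$. We also compute, in polynomial time, a fixed sequence that earns a fraction $1-1/e-4/\sqrt b$ of the utility of the best adaptive policy. Our main tool is a continuous-time relaxation in which every question generates a Poisson stream of answers and exits. The ratio $1-1/e-\epsilon$ extends to slot-dependent answer rates and to quizzes in which the designer decides which questions may be skipped.

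## 1. Introduction

A retailer knows little about a first-time visitor, and a quiz is a direct way to learn more. The designer must balance two effects of each question. An answer carries information, with diminishing returns. The question may also drive the customer away, in which case all later questions are lost. Tang and Yuan (2021a) formalized this trade-off as *cascade submodular maximization*. Their model has three ingredients.

**Cardinality Constraint.** The quiz holds at most $b$ questions, and none may be repeated.

**User Behavior.** The customer reads one question at a time. Whether she answers it and whether she goes on are random. The two decisions may be correlated, and their distribution depends on the question.

**PNA Option.** A question may offer "Prefer Not to Answer" (PNA), which lets the customer go on without answering.

The algorithm of Tang and Yuan fixes a threshold $\rho$ and considers only quizzes whose last question is reached with probability at least $\rho$. This costs a factor $1-\rho$. It then ignores exits when it evaluates a quiz, which costs a factor $\rho$. The resulting ratio is about $0.158$, while their hardness bound is about $0.632$. We are not aware of any later improvement.

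### 1.1. Summary of Contributions

We show that the hardness bound is the right answer. The table compares our guarantees, which hold in expectation, with the earlier ones.

| Setting | Tang and Yuan (2021a) | This paper |
|---|---|---|
| General model | $(1-1/e-\epsilon)/4$ | $1-1/e-\epsilon$ (Theorem 4) |
| General model, against adaptive policies | not studied | $1-1/e-4/\sqrt b$ (Theorem 3) |
| Slot-dependent decay, with PNA | $0.38/4$ | $1-1/e-\epsilon$ (Theorem 6) |
| PNA as a decision variable | $0.38/4$ | $1-1/e-\epsilon$ (Theorem 6) |

For short quizzes (Section 4), we guess the continuation probabilities of an optimal sequence and obtain a matroid problem.

The main work concerns long quizzes (Section 5). We replace the quiz by a Poisson process whose total exit rate is always one, so that adding a question never harms the others. We show that the gradient of this relaxation is large enough to compete with every adaptive policy (Lemma 4). We then show that keeping only the first event of each question yields a real sequence with no loss in utility (Lemma 7). That sequence may be slightly too long, and trimming it costs an $O(1/\sqrt b)$ fraction.

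Section 6 treats the extensions. Table 1 collects the notation, and the proofs are in the appendix.

**Table 1. Main Notation**

| Notation | Description |
|---|---|
| $g(q\mid\mathcal S)$ | Marginal utility $g(\mathcal S\cup\{q\})-g(\mathcal S)$, and likewise with a set in place of $q$ |
| $f(Q)$, $f(\pi)$ | Expected utility of a sequence $Q$ or a policy $\pi$ |
| $c_q$, $h_q=1-c_q$ | Probability of continuing, and of exiting, after reading $q$ |
| $\alpha_q$, $\beta_q$ | Probability of answering $q$ and continuing, and of answering $q$ and exiting |
| $a_q$ | $\alpha_q/c_q$, or $0$ if $c_q=0$ |
| $w_q$ | $-\ln c_q\in[0,\infty]$ |
| $\ell_q$ | $w_q/h_q$, or $1$ if $c_q=1$ |
| $\gamma$ | $\max_q p_q^+g(\{q\})$ |

## 2. Literature Review

### 2.1. Cascade Models

The cascade model comes from web search (Craswell et al. 2008). For additive utilities, Kempe and Mahdian (2008) and Aggarwal et al. (2008) find an optimal sequence by dynamic programming. Kempe and Mahdian also observe that items that are unlikely to be reached can be discarded, and we use this idea in Section 6. Recent work on cascade auctions (Jiang et al. 2026) also concerns additive objectives.

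The closest work to ours is Tang and Yuan (2021a). In a follow-up, Tang and Yuan (2021b) give an adaptive $0.12$ approximation. There, items have general random states, but continuation does not depend on the state, so neither model contains the other.

### 2.2. Product Ranking

Asadpour et al. (2023) obtain the ratio $1-1/e$ for submodular ranking when the number of items read does not depend on the items shown. That dependence is the main difficulty in our problem. Zhang et al. (2022) rank items with costs for users with budgets. Kawase et al. (2018) order items for a knapsack with an arbitrary random capacity, and obtain $(1-e^{-1/4})/4-\epsilon$ from a time-indexed relaxation. Our relaxation is also time-indexed, but it must handle a cardinality constraint and answers that are correlated with exits.

### 2.3. Submodular Optimization

We borrow several tools. Section 4 combines color coding (Alon et al. 1995) with the local search of Filmus and Ward (2014). Section 5 uses the continuous greedy method (Calinescu et al. 2011). Asadpour and Nazerzadeh (2016) showed that this method competes with adaptive policies when there are no exits.

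The exponential damping in our rounding is related to the measured continuous greedy of Feldman et al. (2011). Lemma 8 is a contention resolution argument in the style of Chekuri et al. (2014). The enumeration of windows in Section 6 follows an idea of Chekuri and Khanna (2005).

Better subroutines alone do not close the gap. The algorithm of Chekuri et al. (2009) would replace $0.38$ by $1-1/e-\epsilon$ in the earlier bounds, but the factor $1/4$ would remain.

## 3. Preliminaries and Problem Formulation

### 3.1. Preliminaries

#### 3.1.1. Utility of Answered Questions

Let $\Omega$ be a set of $n$ questions. Answers to $\mathcal S\subseteq\Omega$ have utility $g(\mathcal S)$, available through a value oracle.

**Assumption 1.** The function $g$ is non-decreasing and submodular, with $g(\emptyset)=0$.

We suppress the negligible errors caused by computing logarithms and sampling real numbers to polynomially many bits.

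#### 3.1.2. Question Scanning Process

The customer starts at the first slot. On reading $q$, she acts as follows, independently of the past.

> - With probability $p_q^+$ she answers. She then continues with probability $c_q^+$ and exits otherwise.
> - With probability $p_q^-$ she chooses PNA. She then continues with probability $c_q^-$ and exits otherwise.
> - With the remaining probability she exits at once.

A quiz without PNA is the case $p_q^-=0$. In the notation of Table 1,
$$c_q=p_q^+c_q^++p_q^-c_q^-,\qquad \alpha_q=p_q^+c_q^+\le c_q,\qquad \beta_q=p_q^+(1-c_q^+)\le h_q .$$
We will use three elementary facts:
$$\int_0^{\ell_q}e^{-h_qt}\,dt=1,\qquad \ell_q\le 1+w_q,\qquad c_q\ell_q\le 1\ \text{ if } c_q>0. \tag{1}$$

**Definition 1 (Reachability).** The reachability of the $j$-th question of $(o_1,o_2,\dots)$ is $C_j=\prod_{i<j}c_{o_i}$.

An *adaptive policy* chooses each question after seeing which earlier ones were answered. It shows at most $b$ questions, none of them twice. A sequence is a special case. We may assume that policies are deterministic and stop after any question with $c_q=0$.

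Draw independent coins $\xi_q\in\{0,1\}$ with means $a_q$. Let $o_1,o_2,\dots$ be the questions that a policy $\pi$ shows to a customer who never exits and who answers $q$ exactly when $\xi_q=1$. Put $\mathcal B_j=\{o_i:i<j,\ \xi_{o_i}=1\}$.

**Lemma 1.** *For every policy,*
$$f(\pi)=\mathbb E\sum_j C_j\,p^+_{o_j}\,g(o_j\mid\mathcal B_j).$$
*For a sequence, call the expectation of the $j$-th term the contribution of $o_j$. It is at most $\gamma$, and it does not decrease when other questions are deleted.*

### 3.2. Problem Formulation

Given $b\le n$, we solve the following problem over sequences of distinct questions.

> **P1.** Maximize $f(Q)$ subject to $|Q|\le b$.

Let $Q^*$ be an optimal sequence and $\pi^*$ an optimal policy. Then $\gamma\le f(Q^*)\le f(\pi^*)$.

**Theorem 1 (Tang and Yuan 2021a, using Feige 1998).** *Unless P = NP, there is no $\epsilon>0$ for which P1 has a polynomial-time $(1-1/e+\epsilon)$ approximation.*

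The same reduction rules out randomized algorithms unless NP $\subseteq$ BPP.

## 4. Warming Up: Question Selection and Sequencing for Short Quizzes

### 4.1. Algorithm Design

We guess the length $k$ of $Q^*$ and lower bounds $\hat c_1,\dots,\hat c_k$ on its continuation probabilities, with $\hat c_k=0$. Put $\hat C_i=\prod_{j<i}\hat c_j$. Give each question a random color in $\{1,\dots,k\}$, and let $\mathcal U_i$ consist of the questions $q$ of color $i$ with $c_q\ge\hat c_i$.

For $q\in\mathcal U_i$, define $\hat d_q=(p_q^+-\hat c_ia_q)/(1-\hat c_i)$, or $\hat d_q=0$ if $\hat c_i=1$. Let the random set $\mathcal R_i$ contain each $q\in\mathcal U_1\cup\dots\cup\mathcal U_{i-1}$ with probability $a_q$ and each $q\in\mathcal U_i$ with probability $\hat d_q$, independently. It models the answers of a customer who exits at slot $i$. A *transversal* is a set $\{q_1,\dots,q_k\}$ with $q_i\in\mathcal U_i$.

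> **P2.** Maximize $\Psi(\mathcal S)=\sum_{i=1}^k\hat C_i(1-\hat c_i)\,\mathbb E\,g(\mathcal S\cap\mathcal R_i)$ over transversals $\mathcal S$.

**Lemma 2.** *Each $\hat d_q$ lies in $[0,1]$. The function $\Psi$ is monotone and submodular, and $\Psi(\{q\})\le\gamma$. If $Q=(q_1,\dots,q_k)$ lists a transversal $\mathcal S$, then*
$$\Psi(\mathcal S)=\sum_i\hat C_i\,p^+_{q_i}\,\mathbb E\,g(q_i\mid\mathcal B_i)\le f(Q).$$

We solve P2 with the potential of Filmus and Ward (2014),
$$\Phi(\mathcal S)=\int_0^1\frac{e^{t-1}}{t}\,\mathbb E\,\Psi(\mathcal S^{(t)})\,dt,$$
where $\mathcal S^{(t)}$ keeps each element of $\mathcal S$ independently with probability $t$.

> **Algorithm 1** (input $\epsilon\in(0,1/2]$)
> 1. Enumerate $k\le b$ and all $\hat c_1,\dots,\hat c_{k-1}\in[0,1]$ that are multiples of $\epsilon/b^2$.
> 2. For each choice, try $\lceil b^b\ln(1/\epsilon)\rceil$ independent uniform colorings. Skip those that leave some $\mathcal U_i$ empty.
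> 3. Start from any transversal. While replacing one question by another from the same $\mathcal U_i$ raises $\Phi$ by more than $\epsilon\gamma/b$, do so.
> 4. Among the resulting sequences, return the one with the largest $f$ as $Q^{\mathrm{Alg1}}$.

### 4.2. Performance Analysis

The next lemma is the Filmus–Ward guarantee. We include its short proof because we need that only sets of size at most $b$ are evaluated.

**Lemma 3.** *Step 3 makes at most $b^2/\epsilon$ replacements. Its result $\mathcal S$ satisfies $\Psi(\mathcal S)\ge(1-1/e)\Psi(\mathcal O)-\epsilon\gamma$ for every transversal $\mathcal O$.*

**Theorem 2.** *Algorithm 1 runs in time $(b/\epsilon)^{O(b)}n$, and $\mathbb E f(Q^{\mathrm{Alg1}})\ge(1-1/e-3\epsilon)f(Q^*)$.*

## 5. Question Selection and Sequencing for Quizzes of Any Length

When $b$ is large, the enumeration above is too expensive. We instead index the quiz by a time $t$ at which the reachability is $e^{-t}$.

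### 5.1. Algorithm Design

Fix a horizon $L$ and divide $[0,L)$ into half-open *cells* of length $\delta$.

**Definition 2 (Plan and Poisson Quiz).** A *plan* $x$ gives each question a rate $x_q(t)\ge0$. The rates are constant on cells, vanish for $t\ge L$, and satisfy $\sum_qh_qx_q(t)\le1$. In the *Poisson quiz* of $x$, each question $q$ generates three independent Poisson streams of events:

- answer and continue, at rate $\alpha_qx_q(t)$;
- answer and exit, at rate $\beta_qx_q(t)$;
- exit without an answer, at rate $(h_q-\beta_q)x_q(t)$.

In addition, *dummy exits* occur at rate $1-\sum_qh_qx_q(t)$.

The time $T$ of the first exit is exponential with mean one, whatever the plan. Let $\mathcal Y=\{q\}$ if this exit carries an answer to $q$, and $\mathcal Y=\emptyset$ otherwise. For every $t\ge0$, let $\mathcal A_t$ be the set of questions with an answer-and-continue event in $[0,t]$. The process $(\mathcal A_t)$ is independent of $(T,\mathcal Y)$.

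The answered set is $\mathcal J=\mathcal A_T\cup\mathcal Y$, and we put $F(x)=\mathbb E\,g(\mathcal J)$. Write $|x_q|=\int x_q(t)\,dt$ for the *mass* of $q$, and $|x|=\sum_q|x_q|$.

> **P3.** Maximize $F(x)$ over plans $x$ subject to
>
> (C1) $|x_q|\le\ell_q$ for all $q$;
>
> (C2) $|x|\le b+L$.

Constraint (C1) allows a mass greater than one. This is needed: a question with $p_q^+=1$, $c_q=0$ and mass one would be answered with probability at most $1-1/e$. The bound $\ell_q$ is large enough to represent a real question and small enough to be rounded to one.

**Optimization.** The gradient of $F$ at $x$ is
$$\nabla_q(t)=\alpha_q\,\mathbb E\big[\mathbf 1\{T\ge t\}\,g(q\mid\mathcal J)\big]+\beta_q\,e^{-t}\,\mathbb E\,g(q\mid\mathcal A_t). \tag{2}$$
It is non-increasing in $t$ and lies in $[0,\gamma e^{-t}]$. Write $\langle\nabla,z\rangle=\sum_q\int\nabla_q(t)z_q(t)\,dt$.

Let $\mathcal P$ be an explicitly given polytope of plans that contains $0$, with $|z|\le M$ for all $z\in\mathcal P$. The procedure $\mathrm{Greedy}(\mathcal P,\eta)$ starts at $x=0$ and runs $R=\lceil M^2/\eta\rceil$ rounds. In each round it estimates the average of every $\nabla_q$ over every cell to within $\eta\gamma/M$. It then finds $z\in\mathcal P$ that maximizes the estimate of $\langle\nabla,z\rangle$, and adds $z/R$ to $x$.

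**Rounding.** In Section 6 the ground set will contain several *copies* of each question. Copies have their own probabilities, and $g$ depends only on which questions are represented. Let $[v]$ be the set of all copies of the same question as $v$. In the present section, $[q]=\{q\}$. Define
$$y_v(t)=x_v(t)\exp\Big(-\sum_{v'\in[v]}(\alpha_{v'}+h_{v'})\int_0^tx_{v'}(s)\,ds\Big). \tag{3}$$
In the procedure $\mathrm{Round}(x)$, each question independently selects a copy $v$ and a time $t$ with density $y_v(t)$. With the remaining probability it selects nothing. The selected copies are listed in order of time.

> **Algorithm 2** (for $b\ge2$)
> 1. Set $L=\lceil2\ln b\rceil$ and $\delta=1/b$. Let $\mathcal P$ be the feasible region of P3.
> 2. Compute $x=\mathrm{Greedy}(\mathcal P,1/b)$ and $\tilde Q=\mathrm{Round}(x)$.
> 3. If $|\tilde Q|>b$, keep a uniformly random subsequence of length $b$. Return the result as $Q^{\mathrm{Alg2}}$.

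### 5.2. Performance Analysis

We first place an arbitrary policy on the time axis.

**Definition 3 (Timetable).** A *timetable* for $\pi$ gives each $o_j$ a start time $s_j\ge0$, determined by the coins of $o_1,\dots,o_{j-1}$. The end time is $u_j=s_j+w_{o_j}$, and we require $u_j\le s_{j+1}$. The timetable has *idle time at most* $\iota$ if $s_j\le\iota+\sum_{i<j}w_{o_i}$ always holds.

Let $\nu_j$ be the measure with density $1/h_{o_j}$ on $[s_j,u_j)$. If $h_{o_j}=0$, let it be a unit atom at $s_j$. In both cases $\nu_j$ has mass $\ell_{o_j}$, and
$$\int e^{-t}\,d\nu_j(t)=e^{-s_j}. \tag{4}$$

The next lemma is the core of the analysis. Its difficulty is that $\mathcal J$ does not grow with $T$, since an answer given on exit would not have been given by a customer who stayed longer.

**Lemma 4.** *For every plan $x$, every policy $\pi$, and every timetable with idle time at most $\iota$,*
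$$\mathbb E\sum_j\int\nabla_{o_j}\,d\nu_j\ \ge\ e^{-\iota}f(\pi)-F(x).$$

For $t$ in a cell $D$, put $z^\pi_q(t)=\delta^{-1}\,\mathbb E\sum_j\mathbf 1\{o_j=q\}\,\nu_j(D)$.

**Lemma 5.** *The rates $z^\pi$ form a plan that satisfies (C1) and (C2). If the idle time is at most $\iota$ and there are never more than $r$ indices with $u_j\ge L$, then for every plan $x$,*
$$\langle\nabla,z^\pi\rangle\ge e^{-\iota-\delta}f(\pi)-re^{-L}\gamma-F(x).$$

The remaining lemmas cover optimization, rounding and trimming.

**Lemma 6.** *Suppose that for every $x\in\mathcal P$ some $z\in\mathcal P$ has $\langle\nabla,z\rangle\ge W-F(x)$. Then $\mathrm{Greedy}(\mathcal P,\eta)$ returns $x\in\mathcal P$, and with probability at least $1-\eta$,*
$$F(x)\ge(1-1/e)W-3\eta\gamma .$$
*Its running time is polynomial in $M$, $1/\eta$ and the size of $\mathcal P$.*

**Lemma 7.** *Let $x$ be a plan in which every question satisfies one of two conditions:*

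*(i) only one of its copies $v$ has positive mass, and $|x_v|\le\ell_v$;*

*(ii) its copies have total mass at most one.*

*Then $\tilde Q=\mathrm{Round}(x)$ is well defined, and $\mathbb E f(\tilde Q)\ge F(x)$.*

**Lemma 8.** *For every $x$ that is feasible for P3, Step 3 gives*
$$\mathbb E f(Q^{\mathrm{Alg2}})\ge\Big(1-\frac{L+1+\frac12\sqrt{b+L}}{b}\Big)\,\mathbb E f(\tilde Q).$$

**Theorem 3.** *Algorithm 2 runs in polynomial time, and*
$$\mathbb E f(Q^{\mathrm{Alg2}})\ge\Big(1-\frac1e-\frac4{\sqrt b}\Big)f(\pi^*).$$

The constant $1-1/e$ here cannot be improved even with unlimited computation. Asadpour and Nazerzadeh (2016, Section 3.1) give coverage instances, which in our terms have all $c_q=1$, with $f(Q^*)/f(\pi^*)\to1-1/e$ as $b\to\infty$.

To obtain our main theorem, run Algorithm 2 if $b\ge16/\epsilon^2$. Otherwise run Algorithm 1 with parameter $\epsilon/3$. Theorems 2 and 3 then give the following.

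**Theorem 4.** *For every $\epsilon\in(0,1/2]$, a randomized algorithm finds a feasible sequence $Q$ for P1 with*
$$\mathbb E f(Q)\ge(1-1/e-\epsilon)\,f(Q^*)$$
*in time $2^{O(\epsilon^{-2}\log(1/\epsilon))}n+\mathrm{poly}(n)$. The polynomial does not depend on $\epsilon$.*

**Corollary 5.** *Taking $\epsilon=\Theta(\sqrt{\log\log n/\log n})$ gives a polynomial-time $(1-1/e-o(1))$ approximation.*

**Contribution to assortment optimization.** Tang and Yuan (2021a) show that P1 includes assortment problems in which the consideration set is formed by cascade browsing and revenue is monotone submodular in that set. Theorem 4 improves their guarantee for these problems by the same factor of four.

## 6. Extensions

### 6.1. Slot-Dependent Decay and PNA as a Decision Variable

We treat two extensions of Tang and Yuan (2021a) at once. In the first, there are factors $1=\lambda_1\ge\lambda_2\ge\dots\ge0$, and in slot $i$ the probability $p_q^+$ becomes $\lambda_ip_q^+$. The values $p_q^-$, $c_q^+$ and $c_q^-$ do not change.

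In the second, each question has several *versions* with their own probabilities, for example one with PNA and one without. At most one version may be shown. Now $n$ counts versions, $\gamma$ is a maximum over versions, and $Q^*$ is optimal for the combined model. Since $\lambda_1=1$, we still have $\gamma\le f(Q^*)$.

### 6.2. Algorithm Design

Let $1/\epsilon$ be a sufficiently large integer. A *head* $H$ is a feasible sequence of length at most $\epsilon^{-4}$. Divide the slots after $H$ into consecutive groups $G_0,G_1,\dots,G_K$ of sizes
$$n_0=\epsilon^{-3},\qquad n_{k+1}=\lfloor(1+\epsilon)n_k\rfloor,$$
where $G_K$ contains slot $b$. If $|H|=b$, put $K=0$. Then $K=O(\epsilon^{-1}\log b)$.

For each version of each question outside $H$ and each $0\le k<K$, create a *level-$k$ copy*. It has the fixed probabilities that this version has in the last slot of $G_k$.

Let $C_H$ be the probability that the customer passes all of $H$. Let $\mathcal B_H$ be her answered set conditional on this event, generated by the coins of Section 3. On sets of copies we use the monotone submodular utility $g_H(\mathcal S)=\mathbb E\,g(\mathcal S\mid\mathcal B_H)$, with associated cascade value $f_H$. By Lemma 1, $H$ followed by a sequence $Q$ of copies has value $f(H)+C_Hf_H(Q)$.

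> **Algorithm 3**
> 1. Enumerate all heads $H$, and record each as a candidate. If $K\ge1$, go on with $L=\lceil\ln(1/\epsilon)\rceil+1$ and $\delta=\epsilon/K$.
> 2. Enumerate all divisions of $[0,L)$ into consecutive, possibly empty *windows* $I_0,\dots,I_{K-1}$ made of cells. Enumerate all sets of at most $L/\epsilon$ *marked* copies of distinct questions.
> 3. Let $\mathcal P$ consist of the plans with the following properties.
>    - Level-$k$ copies have rate zero outside $I_k$, and total mass at most $(1+\epsilon)n_k+L$.
>    - A marked copy $v$ has mass at most $\ell_v$, and the other copies of its question have mass zero.
>    - Every other question has total mass at most one.
> 4. Compute $\mathrm{Round}(\mathrm{Greedy}(\mathcal P,\epsilon))$ for $g_H$. Keep each selected copy independently with probability $1-3\epsilon$. Whenever more than $n_k$ level-$k$ copies remain, delete them all. Append the rest to $H$ and record this candidate.
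> 5. Estimate the utility of every candidate to within $\epsilon\gamma$, and return the best.

### 6.3. Performance Analysis

**Lemma 9.** *There are a head $H$ and a possibly empty sequence $O$ of copies of distinct questions such that:*

*(i) levels are non-decreasing along $O$, and at most $(1+\epsilon)n_k$ copies have level $k$;*

*(ii) every copy has reachability at least $\epsilon$ within $O$;*

*(iii) $f(H)+C_Hf_H(O)\ge(1-2\epsilon)f(Q^*)$.*

**Theorem 6.** *In the model with slot-dependent decay and multiple versions, for every fixed $\epsilon>0$, a randomized algorithm finds a feasible sequence $Q$ with $\mathbb E f(Q)\ge(1-1/e-\epsilon)f(Q^*)$ in time $n^{O(\epsilon^{-4})}$.*

This model contains P1, so the constant is again optimal.

## 7. Conclusion

The approximation threshold of cascade submodular maximization is $1-1/e$, the same as when the customer answers every question. This remains true with slot-dependent decay and with a choice of versions.

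Three questions remain open: whether $1-1/e$ can be attained exactly, whether the running time can be made polynomial in $1/\epsilon$, and how much adaptivity helps for small $b$. Our results are theoretical. We have not tested the algorithms, and their enumeration steps are expensive for small $\epsilon$.

## Appendix

### Proof of Lemma 1

The realized utility is the sum of the marginal utilities of the answers, taken in order. Consider a history in which the customer passes $j-1$ questions. Its probability has a factor $c_qa_q$ for each answered question and a factor $c_q(1-a_q)$ for each skipped one. It therefore equals $C_j$ times the probability that the coins produce this history. The next question is answered with probability $p^+_{o_j}$, which proves the formula.

By submodularity, each term is at most $\gamma$. Deleting other questions from a sequence can only remove factors from $C_j$ and elements from $\mathcal B_j$. ∎

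### Proof of Lemma 2

For $q\in\mathcal U_i$ we have $\hat c_ia_q\le\alpha_q\le p_q^+$ and $\hat c_i(1-a_q)\le c_q-\alpha_q\le1-p_q^+$. Hence $\hat d_q\in[0,1]$. Moreover,
$$\hat c_ia_q+(1-\hat c_i)\hat d_q=p_q^+ .$$
This also holds when $\hat c_i=1$, because then $a_q=p_q^+$.

The function $\Psi$ is a nonnegative combination of monotone submodular functions. For a transversal, put $m_j=\mathbb E\,g(q_j\mid\mathcal B_j)$. Then
$$\mathbb E\,g(\mathcal S\cap\mathcal R_i)=\sum_{j<i}a_{q_j}m_j+\hat d_{q_i}m_i .$$
Since $\hat c_k=0$, we have $\sum_{i>j}\hat C_i(1-\hat c_i)=\hat C_j\hat c_j$. So the coefficient of $m_j$ in $\Psi(\mathcal S)$ is $\hat C_jp^+_{q_j}$.

The same calculation gives $\Psi(\{q\})=\hat C_jp_q^+g(\{q\})\le\gamma$ for $q\in\mathcal U_j$. Finally $\hat C_j\le C_j$, so Lemma 1 gives $\Psi(\mathcal S)\le f(Q)$. ∎

### Proof of Lemma 3

We have $\mathbb E\,\Psi(\mathcal S^{(t)})\le tb\gamma$, so $0\le\Phi\le b\gamma$. This bounds the number of replacements.

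Let $\mathcal S=\{q_i\}$, $\mathcal O=\{o_i\}$ and $\psi(t)=\mathbb E\,\Psi(\mathcal S^{(t)})$. Replacing $q_i$ by $o_i$, where possibly $o_i=q_i$, changes $\Phi$ by
$$\int_0^1e^{t-1}\,\mathbb E\big[\Psi(o_i\mid\mathcal S^{(t)}\setminus\{q_i\})-\Psi(q_i\mid\mathcal S^{(t)}\setminus\{q_i\})\big]\,dt .$$
Sum over $i$. By submodularity and monotonicity, the first terms sum to at least $\Psi(\mathcal O)-\psi(t)$. The second terms sum to $\psi'(t)$. At termination, therefore,
$$\epsilon\gamma\ge\int_0^1e^{t-1}\big(\Psi(\mathcal O)-\psi(t)-\psi'(t)\big)\,dt=(1-1/e)\Psi(\mathcal O)-\Psi(\mathcal S).\qquad∎$$

### Proof of Theorem 2

Take $k=|Q^*|$. For $i<k$, round the $i$-th continuation probability of $Q^*$ down to a multiple $\hat c_i$ of $\epsilon/b^2$. Then $\hat C_i\ge C_i-\epsilon/b$.

With probability at least $b^{-b}$, a coloring gives the $i$-th question of $Q^*$ color $i$ for every $i$. So some trial does this with probability at least $1-\epsilon$. In that trial, $Q^*$ lists a transversal whose $\Psi$-value is at least $f(Q^*)-\epsilon\gamma$. Lemmas 2 and 3 then give a sequence of value at least $(1-1/e-2\epsilon)f(Q^*)$, and the bound on the expectation follows.

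There are $(b/\epsilon)^{O(b)}$ trials, and each search for a replacement examines at most $n$ candidates. On at most $b$ questions, $f$, $\Psi$ and $\Phi$ can be computed in time $2^{O(b)}$ by listing all subsets. ∎

### Proof of Lemma 4

Take the coins independent of the Poisson quiz. We write $\alpha_j$ for $\alpha_{o_j}$, and similarly for the other parameters and the coins. Put $d_j=\beta_j/h_j\in[0,1]$, with $d_j=0$ if $h_j=0$. Define
$$\mathcal B=\{o_j:\ u_j\le T,\ \xi_j=1\},\qquad E_j=\{s_j<T<u_j\}.$$
The events $E_j$ are disjoint, and $\mathcal B=\mathcal B_j$ on $E_j$.

*Step 1: run the policy with exit time $T$.* Let
$$V=g(\mathcal B)+\sum_j\mathbf 1_{E_j}\,d_j\,g(o_j\mid\mathcal B_j).$$
By telescoping, $g(\mathcal B)=\sum_j\xi_j\mathbf 1\{T\ge u_j\}\,g(o_j\mid\mathcal B_j)$. Given the earlier coins, $\xi_j\mathbf 1\{T\ge u_j\}$ has mean $\alpha_je^{-s_j}$, and $\mathbf 1_{E_j}d_j$ has mean $\beta_je^{-s_j}$. Since $e^{-s_j}\ge e^{-\iota}C_j$, Lemma 1 gives
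$$\mathbb E V=\mathbb E\sum_je^{-s_j}p_j^+\,g(o_j\mid\mathcal B_j)\ge e^{-\iota}f(\pi). \tag{5}$$

*Step 2: compare with the Poisson quiz.* On $E_j$ we have $V=(1-d_j)g(\mathcal B)+d_jg(\mathcal B\cup\{o_j\})$. Add $\mathcal A_T$ to both arguments and use submodularity. This shows that, whether or not some $E_j$ occurs,
$$V\le g(\mathcal A_T\cup\mathcal B)+\sum_j\mathbf 1_{E_j}\,d_j\,g(o_j\mid\mathcal A_T). \tag{6}$$
Next, $g(\mathcal A_T\cup\mathcal B)=g(\mathcal J\cup\mathcal B)-g(\mathcal Y\mid\mathcal A_T\cup\mathcal B)$. Telescoping the first term gives
$$g(\mathcal A_T\cup\mathcal B)\le g(\mathcal J)+\sum_jZ_j, \tag{7}$$
where
$$Z_j=\xi_j\mathbf 1\{T\ge u_j\}\,g(o_j\mid\mathcal J\cup\mathcal B_j)-\mathbf 1_{E_j}\,g(\mathcal Y\mid\mathcal A_T\cup\mathcal B_j).$$

*Step 3: bound each term.* Fix $j$ and condition on the earlier coins. This fixes $o=o_j$, $s=s_j$, $u=u_j$, $\nu=\nu_j$ and $\mathcal B_j$. We drop the index from the parameters of $o$. The $j$-th summand in (6) has mean
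$$\int\beta\,e^{-t}\,\mathbb E\,g(o\mid\mathcal A_t)\,d\nu(t). \tag{8}$$
We claim that
$$\mathbb E Z_j\le\int\alpha\,\mathbb E\big[\mathbf 1\{T\ge t\}\,g(o\mid\mathcal J\cup\mathcal B_j)\big]\,d\nu(t). \tag{9}$$
If $c=0$, then $Z_j\le0$. If $c=1$, then (9) is an equality. So assume $0<c<1$, and define
$$\chi(t)=\mathbb E\big[g(o\mid\mathcal J\cup\mathcal B_j)\ \big|\ T=t\big],\qquad \kappa(t)=\mathbb E\big[g(\mathcal Y\mid\mathcal A_t\cup\mathcal B_j)\ \big|\ T=t\big],$$
$$\phi=\mathbb E\,g(o\mid\mathcal A_u\cup\mathcal B_j),\qquad \omega(t)=\alpha\,\nu([0,t]).$$

For $t\ge u$ we have $\chi(t)\le\phi$, because $\mathcal J\supseteq\mathcal A_u$ when $T=t$. For $t<u$ we have $\phi\le\chi(t)+\kappa(t)$, because
$$g(o\mid\mathcal A_u\cup\mathcal B_j)\le g(o\mid\mathcal A_t\cup\mathcal B_j)\le g(\mathcal Y\mid\mathcal A_t\cup\mathcal B_j)+g(o\mid\mathcal A_t\cup\mathcal Y\cup\mathcal B_j).$$

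By (1), $0\le\omega\le\alpha\ell\le a\le1$. By (4), $\int_s^\infty e^{-t}\omega(t)\,dt=\alpha e^{-s}=ae^{-u}$. Equivalently,
$$\int_u^\infty e^{-t}(a-\omega)\,dt=\int_s^ue^{-t}\omega\,dt .$$
These facts together give
$$\int_u^\infty e^{-t}(a-\omega)\chi\,dt\ \le\ \phi\int_s^ue^{-t}\omega\,dt\ \le\ \int_s^ue^{-t}(\omega\chi+\kappa)\,dt .$$
Rearranging,
$$\mathbb E Z_j=a\int_u^\infty e^{-t}\chi\,dt-\int_s^ue^{-t}\kappa\,dt\ \le\ \int_s^\infty e^{-t}\omega\chi\,dt .$$
By Fubini's theorem the last integral is the right side of (9), which proves the claim.

Removing $\mathcal B_j$ from the right side of (9) can only increase it. So by (2), the sum of (8) and $\mathbb E Z_j$ is at most $\int\nabla_o\,d\nu$. Sum over $j$, average over the coins, and apply (5)–(7). ∎

### Proof of Lemma 5

The intervals $[s_j,u_j)$ are disjoint, so $\sum_jh_{o_j}\nu_j(D)\le\delta$ for every cell $D$. Thus $z^\pi$ is a plan. It satisfies (C1) because no question is shown twice.

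Let $\theta_j$ be the length of $[s_j,u_j)\cap[0,L)$. If $\theta_j>0$, then $h_{o_j}\ge1-e^{-\theta_j}$, and $\theta_j/(1-e^{-\theta_j})\le1+\theta_j$. Hence
$$\nu_j([0,L))\le1+\theta_j, \tag{10}$$
and this is immediate if $\theta_j=0$. Since $\sum_j\theta_j\le L$, (C2) follows.

If $t$ and $t'$ lie in the same cell, then $\nabla_q(t')\ge\nabla_q(t+\delta)$. Therefore
$$\langle\nabla,z^\pi\rangle\ge\mathbb E\sum_j\int_{[0,L)}\nabla_{o_j}(t+\delta)\,d\nu_j(t).$$
If the integrals were over $[0,\infty)$, the right side would be at least $e^{-\iota-\delta}f(\pi)-F(x)$. This is Lemma 4 for the timetable delayed by $\delta$.

The omitted part of the $j$-th integral vanishes unless $u_j\ge L$. It is at most $\gamma\int_{[L,\infty)}e^{-t}\,d\nu_j$. If $s_j\ge L$, this is at most $\gamma e^{-L}$ by (4). If $s_j<L\le u_j$, it equals $\gamma(e^{-L}-e^{-u_j})/h_{o_j}$, which is at most $\gamma e^{-L}$ because $u_j\le L+w_{o_j}$. ∎

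### Proof of Lemma 6

Every iterate is a convex combination of $0$ and points of $\mathcal P$, so it lies in $\mathcal P$. We first show that in each round
$$F(x+z/R)-F(x)\ge\frac{\langle\nabla,z\rangle}{R}-\frac{\gamma M^2}{R^2}. \tag{11}$$

We build the quiz of $x+z/R$ from that of $x$, with the same $T$, by two changes.

First, relabel some exits that carried no answer. Do this so that, given $T=t$, the first exit newly carries an answer to $q$ with probability $\beta_qz_q(t)/R$. This is possible because $x+z/R$ is a plan and $\beta_q\le h_q$. The expected gain is exactly the $\beta$-part of $\langle\nabla,z\rangle/R$. Let $\Lambda_1\le\sum_q\beta_q|z_q|/R$ be the probability that the first exit is relabeled.

Second, add independent answer-and-continue events at rates $\alpha_qz_q(t)/R$. Their expected number is $\Lambda_2=\sum_q\alpha_q|z_q|/R$. The gain is never negative, so we may count it only when exactly one event is added and the first exit was not relabeled. It is then at least
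$$\sum_q\int\frac{\alpha_qz_q(t)}{R}\,e^{-\Lambda_2}\Big(\mathbb E\big[\mathbf 1\{T\ge t\}\,g(q\mid\mathcal J)\big]-\Lambda_1\,g(\{q\})\Big)\,dt .$$
This falls short of the $\alpha$-part of $\langle\nabla,z\rangle/R$ by at most $(\Lambda_1+\Lambda_2)\gamma M/R$. Since $\Lambda_1+\Lambda_2\le M/R$, (11) follows.

By (2), each cell average of $\nabla_q$ is the mean of a random variable in $[0,\gamma]$ that can be sampled in polynomial time. By Hoeffding's inequality, polynomially many samples make all estimates accurate with probability at least $1-\eta$. In that case the chosen $z$ is within $2\eta\gamma$ of the best, and (11) gives
$$F(x+z/R)-F(x)\ge\frac{W-3\eta\gamma-F(x)}{R}.$$
Since $F(0)=0$ and $(1-1/R)^R\le1/e$, the bound follows when $W\ge3\eta\gamma$. Otherwise it is trivial. ∎

### Proof of Lemma 7

Under (ii), the densities of a question integrate to at most one because $y\le x$. Under (i), a change of variables and (1) give
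$$\int y_v(t)\,dt=\int_0^{|x_v|}e^{-(\alpha_v+h_v)s}\,ds\le\int_0^{\ell_v}e^{-h_vs}\,ds=1 .$$
So the rounding is well defined.

Draw in advance the customer's response to each copy in $\tilde Q$. The response "PNA and continue" has the same effect as the absence of that copy. Regard each of the other three responses as an event at the time of the copy. Each question then independently produces at most one event. The three types have densities
$$\alpha_vy_v(t),\qquad\beta_vy_v(t),\qquad(h_v-\beta_v)y_v(t).$$
By (3), this is exactly the law of the *first* event of that question in the Poisson quiz. So the answered set of $\tilde Q$ is distributed as that of the Poisson quiz after we delete all dummy exits and all events that are not first for their question.

These deletions do not make the first exit earlier. Suppose a question was answered at some time $t\le T$ before the deletions. Its first event is either that answer or an earlier event. An earlier event precedes $T$, so it is not an exit and must be an answer too. Thus the question is still answered after the deletions, and monotonicity of $g$ finishes the proof. ∎

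### Proof of Lemma 8

Generate $\tilde Q$ in two stages. First draw a time for each question from its normalized density. Then select each $q$ independently with probability $\int y_q$. Condition on the times, and on a given question $q$ being selected.

Let $X$ be the number of other selected questions. Then $q$ survives Step 3 with probability $\min\{1,b/(X+1)\}$. Both this probability and the contribution of $q$ to $f(\tilde Q)$ are non-increasing in the set of other selected questions. Harris's (1960) inequality states that two non-increasing functions of independent Bernoulli variables are nonnegatively correlated. If $q$ survives, its contribution does not fall, by Lemma 1.

So $q$ retains at least the following fraction of its expected contribution:
$$\mathbb E\min\Big\{1,\frac b{X+1}\Big\}\ge1-\frac{\mathbb E(X+1-b)^+}{b}.$$
By (C2) and $y\le x$, we have $\operatorname{Var}X\le\mathbb EX\le b+L$. Hence
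$$\mathbb E(X+1-b)^+\le L+1+\mathbb E(X-\mathbb EX)^+\le L+1+\tfrac12\sqrt{b+L}.$$
Sum over $q$ and average over the times. ∎

### Proof of Theorem 3

The bound is trivial for $b\le40$, so let $b\ge41$. Give $\pi^*$ the timetable with no idle time, and apply Lemma 5 with $r=b$. Since $e^{-L}\le b^{-2}$ and $\gamma\le f(\pi^*)$, the hypothesis of Lemma 6 holds with $W=(1-2/b)f(\pi^*)$. Thus
$$\mathbb E F(x)\ge(1-1/e-6/b)\,f(\pi^*).$$
Lemmas 7 and 8 now give a ratio of at least
$$1-\frac1e-\frac{L+7+\frac12\sqrt{b+L}}{b}.$$
The numerator is below $4\sqrt b$, because $L\le2\sqrt b$, $7\le1.1\sqrt b$ and $\frac12\sqrt{b+L}\le0.8\sqrt b$.

The polytope has $nbL$ variables and $M=b+L$, so the running time is polynomial. ∎

### Proof of Lemma 9

Raising $p^+$ for one entry of a sequence, with $p^-$, $c^+$ and $c^-$ fixed, moves probability from an immediate exit to an answer. Under the natural coupling the answered set can only grow. So neither the utility nor any reachability decreases. We call this *rate monotonicity*.

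Freeze each entry of $Q^*$ at the probabilities it has in its slot. Let $Q'$ be the longest prefix whose reachabilities are all at least $\epsilon$. By Lemma 1, the remaining suffix contributes at most $\epsilon$ times its value when shown alone with the frozen probabilities. By rate monotonicity, that value is at most the true value of the suffix placed in the first slots, which is at most $f(Q^*)$. Hence $f(Q')\ge(1-\epsilon)f(Q^*)$, as in the truncation lemma of Tang and Yuan (2021a).

If $|Q'|\le\epsilon^{-4}$, take $H=Q'$ and let $O$ be empty. Otherwise split the first $\epsilon^{-4}$ slots into $1/\epsilon$ blocks of size $\epsilon^{-3}$. One block contributes at most $\epsilon f(Q')$. Let $H$ be the part of $Q'$ before this block, so that the block is $G_0$.

Delete the block. For each $k\ge0$, replace every entry of $Q'$ in $G_{k+1}$ by its level-$k$ copy, and let $O$ be the resulting sequence of copies. Property (i) holds because $n_{k+1}\le(1+\epsilon)n_k$. The replacements do not lower any $p^+$. So (ii) and (iii) follow from Lemma 1 and rate monotonicity. ∎

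### Proof of Theorem 6

We show that Algorithm 3 has ratio $1-1/e-O(\epsilon)$. The theorem follows by rescaling $\epsilon$.

*Feasibility.* Rounding selects at most one copy of each question, and the windows put the copies in order of level. After Step 4, at most $n_k$ copies have level $k$. So a level-$k$ copy is placed no later than the last slot of $G_k$, which precedes slot $b$. By rate monotonicity, a candidate with tail $Q$ has true utility at least $f(H)+C_Hf_H(Q)$.

*The right guess.* Take $H$ and $O$ from Lemma 9. If $O$ is empty, the candidate $H$ suffices. Otherwise, by (ii), the values $w_v$ of all entries of $O$ except the last sum to at most $\ln(1/\epsilon)$. Mark the entries with $w_v>\epsilon$. There are at most $L/\epsilon$ of them.

Let $k^*$ be the level of the last entry. For $k<k^*$, let the length of $I_k$ be the least multiple of $\delta$ that strictly exceeds the sum of $w_v$ over the level-$k$ entries. Let $I_{k^*}$ extend to $L$, and leave later windows empty.

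Schedule the entries of each level consecutively from the start of their window. The idle time is at most $K\delta=\epsilon$, so the last entry starts by time $\ln(1/\epsilon)+\epsilon<L$. No other entry ends at or after $L$.

*Optimization.* We apply Lemmas 4–7 to the ground set of copies with utility $g_H$. Their proofs use $\gamma$ only as an upper bound on $p_v^+g_H(\{v\})$.

By (10), level $k$ has mass at most $(1+\epsilon)n_k+L$ in $z^O$. By (1), each unmarked entry has mass at most $1+\epsilon$. Hence $z^O/(1+\epsilon)\in\mathcal P$. By Lemma 5 with $r=1$, and since $F\ge0$, the hypothesis of Lemma 6 holds with
$$W=(1-3\epsilon)f_H(O)-\epsilon\gamma .$$
Lemmas 6 and 7 show that the rounded sequence has expected $f_H$-value at least $(1-1/e-O(\epsilon))f_H(O)-O(\epsilon)\gamma$.

*Deletions.* By Lemma 1, the independent deletions lose at most a $3\epsilon$ fraction in expectation. Let $X_k$ count the level-$k$ copies that remain. Given the plan, $X_k$ is a sum of independent Bernoulli variables. Since $L\le\epsilon n_k$, its mean is at most $(1-3\epsilon)(1+2\epsilon)n_k\le(1-\epsilon)n_k$. The Chernoff bound gives $\Pr[X_k\ge n_k]\le e^{-\epsilon^2n_k/2}$.

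A copy is deleted for overflow only if at least $n_k$ other copies of its level remain. Each deleted copy had contribution at most $\gamma$. The $n_k$ are distinct integers, so the expected loss is at most
$$\gamma\sum_k\mathbb E[X_k]\,\Pr[X_k\ge n_k]\le\gamma\sum_{N\ge\epsilon^{-3}}Ne^{-\epsilon^2N/2}=O(\epsilon)\gamma .$$
By Lemma 9(iii), this candidate has expected utility at least $(1-1/e-O(\epsilon))f(Q^*)$.

*Selection and running time.* There are $n^{O(\epsilon^{-4})}$ heads, and one evaluation of $g_H$ takes $2^{O(\epsilon^{-4})}$ oracle calls. There are at most $(nK+1)^{L/\epsilon}$ sets of marked copies. The number of divisions into windows is at most
$$\binom{LK/\epsilon+K}{K}\le\big(e(L/\epsilon+1)\big)^K=b^{O(\epsilon^{-1}\log(1/\epsilon))}.$$
Each call of Greedy has $M\le2b$.

By Lemma 1, the utility of a candidate is the mean of a random variable in $[0,b\gamma]$ that we can sample. So all estimates in Step 5 can be made accurate with probability at least $1-\epsilon$, and that step loses $O(\epsilon)f(Q^*)$ in expectation. The total time is $n^{O(\epsilon^{-4})}$. ∎
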